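\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algcompatible}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Qr}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Sch}{\mathsf{S}}
\newcommand{\Ps}{P_\star}
\newcommand{\Hs}{H_\star}
\newcommand{\Plo}{\underline{P}}
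\newcommand{\Pup}{\overline{P}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Gh}{\widehat{\Gamma}}

\begin{document}

\title{The Price of Being Model-Free on the\\ Linear Quadratic Regulator Is One-Sided}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu and Recht showed that on a Linear Quadratic Regulator (LQR) of state dimension $n$, least-squares temporal difference learning (LSTD) estimates the value function from $T$ transitions with squared error of order $n^3/T$, whereas a model-based plugin estimator achieves $n^2/T$. In exchange, LSTD remains consistent on nonlinear systems for which quadratic functions are Bellman complete. We ask how accurate a confidence bound on the value function can be on LQR if it must remain valid on this larger class. The answer depends on the direction of the bound. Lower bounds on the cost attain the model-based rate $n^2/T$, once $T$ is of order $n$. They come from a value-based algorithm that uses only completeness and the monotonicity of the Bellman operator, and whose greedy controller also attains the model-based rate. For upper bounds, the best possible rate is $n^3/T$, on every well-conditioned LQR instance. If completeness is weakened to realizability, lower bounds lose the factor $n$ as well.
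\end{abstract}

\section{Introduction}

The usual reason to prefer a model-free method in reinforcement learning is that its conclusions do not rest on a model of the dynamics. Tu and Recht~\cite{tu19} measured what this costs on the Linear Quadratic Regulator (LQR). For policy evaluation, LSTD can need a factor of the state dimension $n$ more samples than an estimator that fits a linear system and solves its Lyapunov equation.

This comparison treats overestimates and underestimates alike, but value functions are often used in one direction only. Optimistic methods need a lower bound on the cost-to-go. Pessimistic methods and performance certificates need an upper bound. We therefore ask: \emph{if a bound on the value function has to be valid without assuming linear dynamics, on which side is the factor $n$ paid?}

We require validity on the systems for which the Bellman backup of every quadratic function is quadratic. This is Bellman completeness, the standard assumption behind least-squares value methods. We then measure the accuracy of the bound when the data come from an LQR instance. The following table gives the squared Frobenius errors for large $T$, suppressing condition numbers.

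\begin{center}
\begin{tabular}{lll}
\hline
Task & Error on LQR & Source\\
\hline
Point estimate, plugin & $\Theta(n^2/T)$ & \cite{tu19}\\
Point estimate, LSTD & $\Omega(n^3/T)$ & \cite{tu19}\\
Lower bound, valid under completeness & $O(n^2/T)$ & Theorem~\ref{thm:opt}\\
Upper bound, valid under completeness & $\Theta(n^3/T)$ & Theorems~\ref{thm:pess} and~\ref{thm:tight}\\
Lower bound, valid under realizability & $\Omega(n^3/T)$ & Theorem~\ref{thm:real}\\
\hline
\end{tabular}
\end{center}

Thus, under completeness, the whole gap lies on the pessimistic side. There it applies to every algorithm and to each individual instance. On the optimistic side it disappears because of a fact that holds in every Markov decision process and that LSTD does not use: if $f\le V$, then the backup of $f$ is at most the backup of $V$. An algorithm that uses this fact evaluates a policy, and finds a near-optimal one, from a number of transitions proportional to $n$. LSTD is not even defined until it has about $n^2/2$ transitions.

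Our results concern sample complexity. We do not claim that the algorithm runs in polynomial time.

\section{Main Results}

States are $x\in\R^n$ and inputs are $u\in\R^d$. We write $z=(x,u)\in\R^m$ with $m=n+d$, and $x'$ for the next state. The stage cost is $z^\T Mz$, where $M=\mathrm{diag}(Q,R)$ is known, $Q\succ0$ and $R\succeq0$. Policy evaluation is the case $d=0$, in which the policy has been absorbed into the dynamics and into $Q$. For $H\succeq0$, define the Schur complement $\Sch(H)$ by $x^\T\Sch(H)x=\min_u z^\T Hz$. The norms $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the operator (or Euclidean), Frobenius and nuclear norms. The letter $C$ denotes an absolute constant that may change from line to line.

\paragraph{Bellman complete systems.}
For $\sigma>0$, let $\calC(\sigma)$ be the class of transition kernels with three properties.
\begin{enumerate}
\item[(B)] \emph{Completeness.} There are a linear map $\calT$ between symmetric matrices and a matrix $W$ such that, for all $z$ and all symmetric $F$,
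\[
\E[x'^\T Fx'\mid z]=z^\T\calT(F)z+\Tr(WF).
\]
\item[(N)] \emph{Gaussian-type tails.} Put $w=x'-\E[x'\mid z]$ and $\nu=\sigma^2(1+\norm{z}^2/m)$. For all $z$, all $a$, and all symmetric $F$ with $\nu\norm{F}\le1/4$,
\[
\E[e^{a^\T w}\mid z]\le e^{\nu\norm{a}^2/2},\qquad
\E[e^{w^\T Fw-\E[w^\T Fw\mid z]}\mid z]\le e^{2\nu^2\norm{F}_F^2}.
\]
\item[(V)] \emph{Finite value.} The Bellman equation $P=\Sch(M+\calT(P))$ has a solution $\Ps\succeq0$.
\end{enumerate}
The solution $\Ps$ is unique and is the limit of value iteration (Appendix~\ref{sec:iter}). Up to additive constants, the value function is $x^\T\Ps x$ and the state-action value function is $z^\T\Hs z$, where $\Hs:=M+\calT(\Ps)$.

Condition (N) holds whenever $w$ is conditionally Gaussian with covariance at most $\nu I$. The class therefore covers LQR, with or without Gaussian multiplicative noise. It also contains nonlinear systems. Two examples with $d=0$ are $x'=s(x)Lx+w$ for an arbitrary sign $s(x)$, and $x'\sim\calN(\mu(x),I-\mu(x)\mu(x)^\T)$ for an arbitrary map $\mu$ into the unit ball. In the second example $\Ps=Q$, which the plugin estimator generally overestimates.

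Fix $\delta\in(0,1)$. A statistic $\Plo$ of the trajectory $(z_0,\dots,z_{T-1},x_T)$ is a \emph{valid lower bound} on a class if $\Pr(\Plo\preceq\Ps)\ge1-\delta$ for every system in the class, every initial distribution and every nonanticipating choice of inputs. A \emph{valid upper bound} $\Pup$ is defined in the same way. It may take the value $\infty$, all of whose eigenvalues are infinite by convention.

\paragraph{LQR instances.}
We measure accuracy on stationary trajectories of
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_0x_t+\eta_t,
\]
where $K_0$ is stabilizing and $w_t\sim\calN(0,\sigma_w^2I)$, $\eta_t\sim\calN(0,\sigma_u^2I)$ are independent. If $d\ge1$, we assume that $R\succ0$ or that $B$ has full column rank, so that $\Hs\succ0$. We choose units in which $\Sigma:=\E[z_tz_t^\T]\preceq I$, and we assume $0<\sigma_w\le\sigma\le1$. This amounts to knowing upper bounds on the scale of the data and of the noise. Our bounds involve four condition numbers:
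\[
\kappa=\norm{\Sigma^{-1}},\quad
p=\sum_{j\in\mathbb{Z}}\norm{\Sigma^{-1/2}\E[z_jz_0^\T]\Sigma^{-1/2}},\quad
\tau=\norm{Q^{-1/2}\Ps Q^{-1/2}},\quad
\chi=\frac{\norm{\Ps}}{\lambda_{\min}(\Hs)}.
\]
Here $p$ is a mixing time and $\tau$ is an effective horizon. Finally, we set $\iota:=5m+\log(20/\delta)$.

\subsection{Policy Evaluation}

\paragraph{Optimistic algorithm.}
Write $\Eh$ for the average over $t=0,\dots,T-1$. We check Bellman residuals against a fixed finite set of test functions. Let $\omega(z)=e^{-\norm{z}^2/m}$, let $\calV$ be a $1/4$-net of the unit sphere of $\R^m$ with at most $9^m$ points, and put
\[
\calH=\{\omega(z)\cos(v^\T z):v\in\calV\cup\{0\}\}\ \cup\ \{\omega(z)^2\}\ \cup\ \{\omega(z)^2z_iz_j/m:i\le j\},
\]
where in this display $z_i$ is the $i$th coordinate of $z$. Note that $|\calH|\le12^m$ and that $|h|\le\omega$ for all $h\in\calH$. The \emph{plausible backups} of a value function $F\succeq0$ at tolerance $b$ are
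\[
\calB(F,b)=\Big\{X\succeq0:\ \max_{h\in\calH}\big|\Eh\big[h(z_t)(x_{t+1}^\T Fx_{t+1}-z_t^\T Xz_t-c)\big]\big|\le b\ \text{ for some }c\ge0\Big\}.
\]
With $\Gh=\Eh[x_{t+1}x_{t+1}^\T]$, define
\begin{equation}\label{eq:ell}
\varepsilon=8\sigma(1+\sigma^2+\norm{\Gh})\sqrt{\iota/T},\qquad
\ell_P(z)=\sup_{0\preceq F\preceq P}\ \inf_{X\in\calB(F,\,\varepsilon\Tr F)}z^\T Xz .
\end{equation}
The infimum is an ordinary optimistic backup of $F$. The supremum uses monotonicity: a lower bound on the backup of any minorant of $P$ is a lower bound on the backup of $P$. Algorithm~\ref{alg} runs value iteration with $\ell_P$. We state it for general $d$.

\begin{algorithm}[htb]
\caption{Monotone optimistic value iteration.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Trajectory of length $T$, cost $M$, noise level $\sigma$, confidence $\delta$, iteration count $k$.
\STATE Set $P_0=Q$.
\FOR{$j=0,\dots,k-1$}
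\STATE Set $q_j(z)=z^\T Mz+\ell_{P_j}(z)$.
\STATE Among all $H\succeq0$ with $z^\T Hz\le q_j(z)$ for every $z$, let $H_j$ minimize $\sup_{\norm{z}=1}\,(q_j(z)-z^\T Hz)$. (If $q_j$ is unbounded on the sphere, set $H_j=M$.)
\STATE Set $P_{j+1}=\Sch(H_j)$.
\ENDFOR
\STATE \textbf{return} $\Plo=P_k$ and the greedy gain $\Kh=-(H_{k-1})_{uu}^{\dagger}(H_{k-1})_{ux}$.
\end{algorithmic}
\end{algorithm}

When $q_j$ is bounded on the sphere, the feasible set is compact and contains $M$, so a minimizer exists. The algorithm never fits a transition model. Since the test functions are even, it sees the data only through the LSTD features $z_tz_t^\T$ and $x_{t+1}x_{t+1}^\T$.

\begin{thm}\label{thm:opt}
There is an absolute constant $C_0$ such that the following hold for all $d\ge0$ and $T\ge16\iota$.
\begin{enumerate}
\item[(a)] The output $\Plo$ of Algorithm~\ref{alg} is a valid lower bound on $\calC(\sigma)$.
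\item[(b)] On an LQR instance, put
\[
\beta=C_0\,\kappa^2\chi\tau\,\sigma(1+\kappa\sigma\sqrt p)\sqrt{\iota/T}.
\]
If $T\ge C_0\kappa^6p\iota$, $\beta\le1/2$ and $k\ge1+\tau\log(3/\beta)$, then with probability at least $1-\delta$,
\[
(1-\beta)\Hs\preceq H_{k-1}\preceq\Hs\qquad\text{and}\qquad(1-\beta)\Ps\preceq\Plo\preceq\Ps .
\]
In particular, $\norm{\Plo-\Ps}_F^2\le n\beta^2\norm{\Ps}^2$.
\item[(c)] Fix any system in $\calC(\sigma)$ with $\Hs\succ0$, and take $k=T$. Suppose that $(z_t)$ is stationary and ergodic with finite second moments, and that no nonzero polynomial $z^\T Dz+c$ vanishes almost surely at $z_0$. Then there is a $C'$, independent of $T$, such that $\norm{\Plo-\Ps}\le C'/\sqrt T$ with probability at least $1-\delta$ for all large $T$.
\end{enumerate}
\end{thm}

To compare part (b) with \cite{tu19}, take $d=0$, $Q=I$, $\rho\in[1/2,1)$, and a symmetric $A$ with spectrum in $[2\rho-1,\rho]$. Use units in which $\sigma^2=\sigma_w^2=1-\rho^2$. Then $\kappa,\chi\le2$, $\sigma^2p\le4$ and $\tau=\norm{\Ps}\le(1-\rho^2)^{-1}$. For fixed $\delta$ we obtain
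\[
\norm{\Plo-\Ps}_F^2\lesssim\frac{n^2}{(1-\rho^2)^3\,T}\qquad\text{whenever}\qquad T\gtrsim\frac{n}{1-\rho}.
\]
In both $n$ and $\rho$, this is the rate of the plugin estimator and of the minimax lower bound in \cite[Theorem 2.3]{tu19}. That lower bound applies to estimators which know that the dynamics are linear. Part (c) shows that the algorithm, like LSTD, stays consistent when they are not.

\paragraph{Pessimistic algorithms.}
No upper bound can do as well. The next result holds at each instance, not only in the worst case.

\begin{thm}\label{thm:pess}
There are absolute constants $c_1,n_0>0$ with the following property. Let $d=0$, $n\ge n_0$ and $\delta\le1/4$, and let $\Pup$ be any valid upper bound on $\calC(\sigma)$. On every LQR instance, with probability at least $1/2$, the matrix $\Pup-\Ps$ has at least $n/12$ eigenvalues of size at least
\[
c_1\,\sigma_w^2\lambda_{\min}(\Ps)\min\{n/\sqrt T,\ 1/p\}.
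\]
In particular, for $T\ge p^2n^2$ we then have $\norm{\Pup-\Ps}_F^2\gtrsim\sigma_w^4\lambda_{\min}(\Ps)^2\,n^3/T$.
\end{thm}

The proof uses validity only on linear systems with Gaussian multiplicative noise. On well-conditioned instances, the theorem says that an upper bound with vanishing relative error needs $T\gg n^2$, whereas $T\gg n$ suffices for a lower bound. The rate $n^3/T$ is attained.

\begin{thm}\label{thm:tight}
Let $d=0$. There is a valid upper bound $\Pup$ on $\calC(\sigma)$ such that on every LQR instance, if $T\ge C'n^2\iota$, then with probability at least $1-\delta$,
\[
\Ps\preceq\Pup\preceq\big(1+C'\sqrt{n\iota/T}\big)\Ps .
\]
Here $C'$ depends only on $\kappa,p,\tau,\chi$.
\end{thm}

\paragraph{The role of completeness.}
Algorithm~\ref{alg} backs up many functions other than the value function, and it needs their backups to be quadratic. It is not enough to know that the value function itself is quadratic. For $d=0$, let $\calR(\sigma)\supseteq\calC(\sigma)$ be the class of \emph{realizable} systems. These are the kernels that satisfy (N) and for which exactly one $\Ps\succeq0$ makes $x^\T Qx+\E[x'^\T\Ps x'\mid x]-x^\T\Ps x$ constant in $x$.

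\begin{thm}\label{thm:real}
Let $d=0$, $n\ge n_0$ and $\delta\le1/4$. Fix an LQR instance with $A$ invertible and $\sigma_w<\sigma$. For all sufficiently large $T$ and every valid lower bound $\Plo$ on $\calR(\sigma)$, the conclusion of Theorem~\ref{thm:pess} holds with $\Ps-\Plo$ in place of $\Pup-\Ps$.
\end{thm}

\subsection{Policy Optimization}

An accurate lower bound is enough to choose a good controller. Let $J(K)$ be the average cost of the feedback $u=Kx$, and let $J_\star=\sigma_w^2\Tr\Ps$ be the optimal average cost.

\begin{thm}\label{thm:control}
In the setting of Theorem~\ref{thm:opt}(b), suppose also that $d\ge1$ and $8\beta^2\tau\le1$. With probability at least $1-\delta$, the gain $\Kh$ is stabilizing and
\[
J(\Kh)-J_\star\le8\,d\,\tau\sigma_w^2\norm{\Ps}\,\beta^2 .
\]
\end{thm}

For $d\le n$, fixed $\delta$ and bounded condition numbers, the excess cost per step is $O(nd/T)$. This is the rate, in terms of the total number of transitions, that \cite{tu19} proves for nominal control. Their result is episodic and assumes $R=0$ and $\mathrm{range}(A)\subseteq\mathrm{range}(B)$. Theorem~\ref{thm:control} uses a single trajectory and needs neither assumption.

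\section{Related Work}

For LSTD on LQR, finite-time upper bounds appear in \cite{abbasi19}. Krauth, Tu and Recht~\cite{krauth19} analyze least-squares policy iteration, with a sample complexity that scales as $(n+d)^3$. Certainty equivalent control on general instances is analyzed in \cite{mania19,simchowitz20}. Coppens and Patrinos~\cite{coppens22} estimate the completely positive second-moment map of a system with multiplicative noise by least squares, and use confidence sets for this map in robust control. To our knowledge, none of this work separates the two directions of a confidence bound or gives a value-based estimator with the rate $n^2/T$.

Two explanations of the gap in \cite{tu19} have been proposed. Recht~\cite{recht19} suggests that value-based methods lose by reducing each transition to one scalar equation. Cheikhi and Russo~\cite{cheikhi24}, whose work is the closest to ours, show that LSTD is the plugin estimator for an unconstrained linear model of $xx^\T$ with order $n^4$ parameters. They attribute the gap to structure that the class of value functions cannot express. Our results refine this account. Theorems~\ref{thm:pess} and~\ref{thm:real} identify losses that no algorithm can avoid, while Theorem~\ref{thm:opt} shows that under completeness the pointwise order on value functions carries enough information to recover the model-based rate. Sun et al.~\cite{sun19} call an algorithm model-free if it observes states only through the functions in its value class, and Tu and Recht leave lower bounds under this definition open. Algorithm~\ref{alg} meets the definition for the class of quadratic forms, so the definition alone does not force the rate $n^3/T$.

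We use several known ideas. Confidence sets built from tested Bellman residuals appear in \cite{feng20,zanette22}, and trigonometric test functions go back to Bierens~\cite{bierens82}. Monotonicity is used to keep value iterates on one side of the truth in \cite{sidford18,yang19}. The observation that a semidefinite constraint can replace a rank constraint comes from phase retrieval~\cite{candes14,demanet14}. The second moment method for mixtures is standard~\cite{ingster03}. Measuring the width of a confidence set on a submodel of the model on which it is valid follows \cite{cai04}, and Donoho~\cite{donoho88} found functionals of a density for which only one-sided inference is possible.

\section{Proof Sketch}

\paragraph{Optimism (Theorems~\ref{thm:opt} and~\ref{thm:control}).}
The backup of $F$ can be estimated to accuracy about $\norm{F}_F\sqrt{n/T}$ in operator norm. This is $n/\sqrt T$ for $F=I$, but only $\sqrt{n/T}$ for a rank-one projection. On LQR, put $y=Ax+Bu$, so that $z^\T\calT(P)z=y^\T Py$. The rank-one minorant
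\[
F=\frac{Pyy^\T P}{y^\T Py}\preceq P
\]
gives the same value at $z$. The algorithm does not know $y$, but the supremum in \eqref{eq:ell} includes this $F$. Moreover $\calT(F)$ has rank one, so the constraint $X\succeq0$ lets us locate it from order $n$ samples. Concavity of the Bellman operator then controls the accumulation of errors. The details are in Appendices~\ref{sec:tools}, \ref{sec:pf-opt} and~\ref{sec:pf-control}.

\paragraph{Pessimism (Theorem~\ref{thm:pess}).}
Every majorant of $P\succ0$ has full rank, so this argument has no mirror image. To show that no other argument works, we let the noise variance in a constant fraction of the coordinates grow by $s(v^\T x)^2$, where $v$ is a hidden direction. For $s$ a small multiple of $T^{-1/2}$ the change cannot be detected, yet it raises the value function by about $sn\,vv^\T$. An upper bound must allow for this increase without knowing $v$, so it must be loose in a constant fraction of all directions. Reversing the sign of the perturbation would make the variance negative for large $x$. Under realizability the kernel can be repaired in that region, which gives Theorem~\ref{thm:real}.

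\section{Conclusion}

Under Bellman completeness, the factor $n$ between LSTD and the plugin estimator is the price of certifying that the cost is not larger than it appears. Estimation, lower bounds and control do not have to pay it on LQR.

Three questions remain. The first is whether Theorem~\ref{thm:opt} can be achieved in polynomial time. The second is the exact accuracy of upper bounds for $n^2\lesssim T\lesssim n^3$, together with their dependence on the horizon. The third concerns approximate completeness. We assume (B) at all states, including those far from the data, and the proof of Theorem~\ref{thm:real} shows that some such assumption is necessary. It would be useful to know how the rates change when (B) holds only on a ball of given radius.

\appendix

\section{Toolbox}\label{sec:tools}

We use three elementary facts throughout. First, if $F\succeq0$, then the right side of (B) is nonnegative for every $z$. Taking $z=0$ and then $z$ large gives $\Tr(WF)\ge0$ and $\calT(F)\succeq0$, so $\calT$ is monotone. Second, $\Sch$ is monotone, positively homogeneous and superadditive on the semidefinite cone, and $\Sch(M)=Q$. In particular $\Ps\succeq Q$. Third, $\norm{D}\le2\max_v|v^\T Dv|$ for symmetric $D$, where $v$ ranges over any $1/4$-net of the unit sphere.

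Dependence along the trajectory is handled by the following inequality.

\begin{lem}[{\cite[Theorem 1(i)]{chen15}}]\label{lem:cdp}
Let $Z_1,\dots,Z_T$ be centered and jointly Gaussian, each with covariance $\Sigma$. If their joint covariance is at most $p\,(I_T\otimes\Sigma)$, then for every measurable $f\ge0$,
\[
\E\prod_{t=1}^Tf(Z_t)\le\big(\E f(Z_1)^p\big)^{T/p}.
\]
\end{lem}

The hypothesis holds for consecutive vectors $z_t$ of an LQR instance with our $p$, because the norm of a block Toeplitz matrix is at most the sum, over its diagonals, of the norms of the blocks.

\subsection{Concentration}

\begin{lem}\label{lem:res}
Consider a system in $\calC(\sigma)$ with any initial distribution and any nonanticipating inputs, and let $T\ge16\iota$. Fix a symmetric $F$ and $h\in\calH$. With probability at least $1-5e^{-\iota}$,
\[
\big|\Eh\big[h(z_t)\big(x_{t+1}^\T Fx_{t+1}-\E[x_{t+1}^\T Fx_{t+1}\mid z_t]\big)\big]\big|\le\tfrac12\varepsilon\norm{F}_F .
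\]
\end{lem}

\begin{proof}
Assume $\norm{F}_F=1$, and put $r=\sqrt{\iota/T}\le1/4$. Let $\mu_t=\E[x_{t+1}\mid z_t]$ and
\[
g_t=\frac{h(z_t)}{\omega(z_t)}\in[-1,1],\qquad f_t=\sqrt{\omega(z_t)}\,F\mu_t,\qquad \tilde w_t=\sqrt{\omega(z_t)}\,(x_{t+1}-\mu_t).
\]
Since $(1+y)e^{-y}\le1$, the vector $\tilde w_t$ satisfies (N) with $\sigma^2$ in place of $\nu$. The quantity to be bounded is
\[
2\,\Eh[g_tf_t^\T\tilde w_t]+\Eh\big[g_t(\tilde w_t^\T F\tilde w_t-\E[\tilde w_t^\T F\tilde w_t\mid z_t])\big].
\]

For predictable vectors $a_t$ and fixed $\lambda>0$, Markov's inequality for the exponential supermartingale shows that, with probability at least $1-e^{-\iota}$,
\[
\Eh[a_t^\T\tilde w_t]\le\tfrac12\lambda\sigma^2\,\Eh\norm{a_t}^2+r^2/\lambda .
\]
Apply this with $a_t=\pm g_tf_t$ and $\lambda=r/\sigma$, and with $a_t=-Ff_t$ and $\lambda=1/(2\sigma^2)$. We get
\[
|\Eh[g_tf_t^\T\tilde w_t]|\le\sigma r\big(1+\tfrac12\Eh\norm{f_t}^2\big),\qquad
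-\Eh[f_t^\T F\tilde w_t]\le\tfrac14\Eh\norm{f_t}^2+2\sigma^2r^2 .
\]
The second inequality gives
\[
\norm{\Gh}\ge\Eh\norm{Fx_{t+1}}^2\ge\Eh\norm{f_t+F\tilde w_t}^2\ge\tfrac12\Eh\norm{f_t}^2-\sigma^2/4 .
\]
So the linear term is at most $2\sigma r(1+\norm{\Gh}+\sigma^2/4)$ in absolute value.

For the quadratic term, apply the second part of (N) to $\pm(r/\sigma^2)g_tF$. Each conditional moment generating function is at most $e^{2r^2}$. Hence this term is at most $3\sigma^2r$ in absolute value, with probability at least $1-2e^{-\iota}$. The two bounds sum to at most $4\sigma r(1+\sigma^2+\norm{\Gh})=\varepsilon/2$.
\end{proof}

Let $\calE$ be the event that
\[
\big\lVert\Eh\big[h(z_t)(x_{t+1}x_{t+1}^\T-\E[x_{t+1}x_{t+1}^\T\mid z_t])\big]\big\rVert\le\varepsilon\qquad\text{for all }h\in\calH .
\]
Apply Lemma~\ref{lem:res} to $F=aa^\T$ for $a$ in a $1/4$-net of the sphere of $\R^n$. Since $12^m9^n\le e^{5m}$, we have $\Pr(\calE)\ge1-\delta/4$. On $\calE$, taking $c=\Tr(WF)$ shows that
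\begin{equation}\label{eq:truth}
\calT(F)\in\calB(F,\varepsilon\Tr F)\qquad\text{for all }F\succeq0 .
\end{equation}

\begin{lem}\label{lem:design}
On an LQR instance with $T\ge p\iota$, put $\varrho=C\sqrt{p\iota/T}$. There is an event $\calD$ of probability at least $1-\delta/10$ on which $\norm{\Gh}\le1+\varrho$ and, for all $h\in\calH$,
\[
|(\Eh-\E)h(z_t)|\le\varrho,\qquad\norm{(\Eh-\E)[h(z_t)z_tz_t^\T]}\le\varrho .
\]
\end{lem}

\begin{proof}
Suppose that $|f|\le1$, or that $|f(z)|\le(v^\T z)^2$ for a unit vector $v$. Since $\Sigma\preceq I$, the variable $f(z_0)$ is subexponential, and $\E e^{\lambda(f-\E f)}\le e^{C\lambda^2}$ for $|\lambda|\le1/C$. By Lemma~\ref{lem:cdp},
\[
\E\exp\Big(\frac{\lambda}{p}\sum_t(f(z_t)-\E f)\Big)\le e^{C\lambda^2T/p}.
\]
Taking $\lambda=\pm C^{-1}\sqrt{p\iota/T}$ gives $|(\Eh-\E)f|\le\varrho/2$ with probability at least $1-2e^{-\iota}$. Apply this to $h$ and to $h(z)(v^\T z)^2$ for $h\in\calH$ and $v\in\calV$. Apply it also to $(v^\T z)^2$ along $z_1,\dots,z_T$. There are at most $e^{5m}$ functions in total, so a union bound completes the proof.
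\end{proof}

\subsection{Plausible backups on LQR}

\begin{lem}\label{lem:ident}
Consider an LQR instance, and suppose that $\calD$ holds. Let $F\succeq0$. Suppose that the pair $(\calT(F),\sigma_w^2\Tr F)$ satisfies the constraints defining $\calB(F,b)$, and let $X\in\calB(F,b)$.
\begin{enumerate}
\item[(a)] If $F$ has rank one and $1170\kappa^3\varrho\le1$, then $\norm{X-\calT(F)}\le576\kappa^2(b+2\kappa\varrho\sigma_w^2\Tr F)$.
\item[(b)] If $582m\kappa^2\varrho\le1$, then $\norm{X-\calT(F)}\le576\kappa^2b$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c_X\ge0$ be the constant that accompanies $X$. Put
\[
D=X-\calT(F),\qquad c=c_X-\sigma_w^2\Tr F,\qquad N=\norm{D}_*+|c|,\qquad r=2b+\varrho N .
\]
Subtracting the two constraints and using $\calD$ gives $|\E[h(z)(z^\T Dz+c)]|\le r$ for all $h\in\calH$, where $z\sim\calN(0,\Sigma)$.

The density of $z$ times $\omega$ equals $Z$ times the density of $\calN(0,\Sigma')$, where
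\[
\Sigma'=(\Sigma^{-1}+2I/m)^{-1},\qquad Z=\det(I+2\Sigma/m)^{-1/2}\ge e^{-1}.
\]
We have $I/(3\kappa)\preceq\Sigma'\preceq I$. Differentiating the Gaussian characteristic function twice gives
\[
\E[\omega(z)\cos(v^\T z)(z^\T Dz+c)]=Ze^{-v^\T\Sigma'v/2}\big(\Tr(D\Sigma')+c-v^\T\Sigma'D\Sigma'v\big).
\]
Taking $v=0$ bounds $|\Tr(D\Sigma')+c|$ by $er$. Taking $v\in\calV$ then gives $|v^\T\Sigma'D\Sigma'v|\le(e+e^{3/2})r\le8r$. Therefore
\begin{equation}\label{eq:ident}
|\Tr(D\Sigma')+c|\le3r,\qquad\norm{D}\le144\kappa^2r .
\end{equation}
It remains to bound $N$.

(a) Here $\calT(F)=[A\ B]^\T F[A\ B]$ has rank at most one and $X\succeq0$, so $D$ has at most one negative eigenvalue. Writing $\pm$ subscripts for positive and negative parts, we have $\Tr D_-\le\norm{D}$ and $c_-\le\sigma_w^2\Tr F$. By \eqref{eq:ident},
\[
\frac{\Tr D_++c_+}{3\kappa}\le\Tr(D_+\Sigma')+c_+\le3r+\norm{D}+\sigma_w^2\Tr F .
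\]
Hence $N\le9\kappa r+4\kappa(\norm{D}+\sigma_w^2\Tr F)\le585\kappa^3r+4\kappa\sigma_w^2\Tr F$. Substituting this into the definition of $r$ gives $r\le4b+8\kappa\varrho\sigma_w^2\Tr F$, and \eqref{eq:ident} yields the claim.

(b) By \eqref{eq:ident}, $N\le2m\norm{D}+3r\le291m\kappa^2r$. Hence $r\le4b$, and the claim follows in the same way.
\end{proof}

\subsection{Inexact value iteration}\label{sec:iter}

\begin{lem}\label{lem:iter}
Consider a system in $\calC(\sigma)$ with $\Hs\succ0$. Suppose that for all $P\succeq0$ and all $z$,
\begin{equation}\label{eq:sandwich}
z^\T\calT(P)z-\gamma\norm{P}\norm{z}^2\le\ell_P(z)\le z^\T\calT(P)z .
\end{equation}
Put $\alpha=2\gamma\chi$ and assume $\alpha\tau\le1/4$. Then the iterates of Algorithm~\ref{alg} satisfy
\[
(1-2\alpha\tau-e^{-j/\tau})\Hs\preceq H_j\preceq\Hs .
\]
\end{lem}

\begin{proof}
Define $\theta_0=1/\tau$ and
\[
\theta_{j+1}=\theta_j-\alpha+(1-\theta_j)/\tau=(1-1/\tau)\theta_j+(1/\tau)(1-\alpha\tau).
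\]
Since $\tau\ge1$, each $\theta_j$ is a convex combination of $1/\tau$ and $1-\alpha\tau$. Thus $\alpha\le\theta_j\le1$ and $1-\theta_j\le\alpha\tau+e^{-j/\tau}$.

We show by induction that $\theta_j\Ps\preceq P_j\preceq\Ps$. This holds for $P_0=Q$. If it holds for $j$, then $G=M+\calT(P_j)$ satisfies
\[
\theta_j\Hs+(1-\theta_j)M\preceq G\preceq\Hs .
\]
Since $2\gamma\norm{\Ps}I\preceq\alpha\Hs$, the matrix $G-\gamma\norm{\Ps}I$ is positive semidefinite. By \eqref{eq:sandwich}, it is feasible in the definition of $H_j$ and has objective value at most $\gamma\norm{\Ps}$. So $z^\T H_jz\ge q_j(z)-\gamma\norm{\Ps}$ on the unit sphere. Using \eqref{eq:sandwich} again,
\begin{equation}\label{eq:step}
\Hs\succeq G\succeq H_j\succeq G-2\gamma\norm{\Ps}I\succeq(\theta_j-\alpha)\Hs+(1-\theta_j)M .
\end{equation}
Applying $\Sch$ gives $\Ps\succeq P_{j+1}\succeq(\theta_j-\alpha)\Ps+(1-\theta_j)Q\succeq\theta_{j+1}\Ps$, which completes the induction. The lemma follows from \eqref{eq:step} and $\alpha\le\alpha\tau$.
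\end{proof}

For exact value iteration, in which $H_j=G$, the same induction works with $\alpha=0$ and does not need $\Hs\succ0$. So value iteration from $Q$ converges to any solution $\Ps$ in (V), and this solution is therefore unique.

\section{Analysis of Policy Evaluation}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{sec:pf-opt}

(a) On $\calE$, \eqref{eq:truth} and the monotonicity of $\calT$ give
\[
\ell_P(z)\le\sup_{0\preceq F\preceq P}z^\T\calT(F)z=z^\T\calT(P)z ,
\]
which is the upper inequality in \eqref{eq:sandwich}. If $P_j\preceq\Ps$, it follows that $H_j\preceq M+\calT(P_j)\preceq\Hs$, and hence that $P_{j+1}\preceq\Ps$. Since $P_0=Q\preceq\Ps$, we conclude that $\Plo\preceq\Ps$ on $\calE$.

(b) Work on $\calE\cap\calD$. For $C_0$ large, the assumption on $T$ gives $1170\kappa^3\varrho\le1$, and hence $\varepsilon\le32\sigma\sqrt{\iota/T}$. Put $\gamma=\beta/(6\chi\tau)$. By \eqref{eq:truth} and Lemma~\ref{lem:ident}(a), again for $C_0$ large,
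\begin{equation}\label{eq:rankone}
\norm{X-\calT(F)}\le\gamma\Tr F\qquad\text{for all rank-one }F\succeq0\text{ and all }X\in\calB(F,\varepsilon\Tr F).
\end{equation}

Fix $P\succeq0$ and $z=(x,u)$, and put $y=Ax+Bu$. If $y^\T Py=0$, the lower inequality in \eqref{eq:sandwich} holds because $\ell_P\ge0$. Otherwise let $F=Pyy^\T P/(y^\T Py)$. By Cauchy--Schwarz, $0\preceq F\preceq P$. Also $\Tr F=\norm{F}\le\norm{P}$ and
\[
z^\T\calT(F)z=y^\T Fy=y^\T Py=z^\T\calT(P)z .
\]
Using this $F$ in \eqref{eq:ell} and applying \eqref{eq:rankone} gives the lower inequality in \eqref{eq:sandwich}.

Lemma~\ref{lem:iter} now applies with $\alpha\tau=\beta/3$. Since $e^{-(k-1)/\tau}\le\beta/3$, it gives $(1-\beta)\Hs\preceq H_{k-1}\preceq\Hs$. Applying $\Sch$ gives the bound on $\Plo$.

(c) By the ergodic theorem, $\Gh$ converges almost surely, and so does the linear map
\[
(D,c)\mapsto\big(\Eh[h(z_t)(z_t^\T Dz_t+c)]\big)_{h\in\calH}.
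\]
The limiting map is injective. Indeed, $\omega(z)^2(z^\T Dz+c)$ lies in the span of $\calH$, so an element of the kernel satisfies $\E[\omega(z_0)^2(z_0^\T Dz_0+c)^2]=0$, which forces $(D,c)=0$.

Hence, for large $T$, there is an event of probability at least $1-\delta$ on which $\calE$ holds and every $X\in\calB(P,\varepsilon\Tr P)$ satisfies $\norm{X-\calT(P)}\le\gamma\norm{P}$ for every $P\succeq0$, with $\gamma=O(T^{-1/2})$. Taking $F=P$ in \eqref{eq:ell} gives \eqref{eq:sandwich}, and Lemma~\ref{lem:iter} completes the proof. \qed

\subsection{A hidden direction in the noise}

In the rest of this appendix $d=0$. Let $\Pr_0$ be the law of the trajectory of the given LQR instance. By the real Schur decomposition, for $n\ge6$ there is an $A$-invariant subspace $E_2$ of dimension $n_2\in[n/3,2n/3]$. Let $E_1=E_2^\perp$, which has dimension $n_1\ge n/3$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $E_1,E_2$, so that $\Pi_1A\Pi_2=0$.

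Let $v$ be a random unit vector in $E_1$ whose coordinates in a fixed orthonormal basis are independent and uniform on $\{\pm n_1^{-1/2}\}$. For a small absolute constant $c_0$, put
\[
s=c_0\min\Big\{\frac1{\sqrt T},\frac1{pn}\Big\},\qquad\xi_v(x)=s\big((v^\T x)^2-v^\T\Sigma v\big),\qquad\bar\xi_v=\min\{\xi_v,1/2\}.
\]
Since $\xi_v\ge-s$, we have $|\bar\xi_v|\le1/2$. For a function $\phi>-1$, consider the system
\begin{equation}\label{eq:alt}
x_{t+1}=Ax_t+\sigma_w\big(\Pi_1+\sqrt{1+\phi(x_t)}\,\Pi_2\big)g_t,\qquad x_0\sim\calN(0,\Sigma),
\end{equation}
where the $g_t$ are independent standard Gaussian vectors. Fix a sign, and let $\Qr_v$ be the law of the trajectory for $\phi=\pm\bar\xi_v$.

The process $\Pi_1x_t$ evolves autonomously and has the same law under $\Qr_v$ as under $\Pr_0$. In particular, using $e^{-y}\le2/y^2$,
\begin{equation}\label{eq:clip}
\Qr_v\big(\xi_v(x_t)>1/2\text{ for some }t<T\big)\le2Te^{-1/(4s)}\le64Ts^2\le64c_0^2 .
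\end{equation}

\begin{lem}\label{lem:second}
Let $\Lambda_v=d\Qr_v/d\Pr_0$. If $c_0$ is small enough, then for all $v,v'$ in the support of $v$,
\[
\E_0[\Lambda_v\Lambda_{v'}]\le\exp\big(c_0^2n(v^\T\Sigma v')^2+Cc_0^4\big).
\]
\end{lem}

\begin{proof}
Under $\Pr_0$, the innovations $\Pi_2w_t$ are independent of the whole process $(\Pi_1x_t)$, and this process determines every $\bar\xi_v(x_t)$. If $\varphi_a$ denotes the density of $\calN(0,a)$, then $\int\varphi_{1+a}\varphi_{1+b}/\varphi_1=(1-ab)^{-1/2}$. Put $y=\bar\xi_v\bar\xi_{v'}$, so that $|y|\le1/4$. Integrating out the innovations, and then using $-\log(1-y)\le y+y^2$ and Lemma~\ref{lem:cdp}, we get
\[
\E_0[\Lambda_v\Lambda_{v'}]=\E_0\prod_{t=0}^{T-1}(1-y(x_t))^{-n_2/2}\le(\E e^Y)^{T/p},\qquad Y=\frac{pn_2}{2}(y+y^2),
\]
where $Y$ is evaluated at $x\sim\calN(0,\Sigma)$.

Write $\xi_v=sq$ and $\xi_{v'}=sq'$. The variables $q,q'$ are subexponential with absolute constants, and $\E[qq']=2(v^\T\Sigma v')^2$. Clipping changes $y$ only when $\max\{q,q'\}>1/(2s)$, and it preserves signs. Therefore
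\[
|y|\le s^2|qq'|,\qquad|y-s^2qq'|\le4s^4|qq'|(q^2+q'^2).
\]
It follows that $\E Y\le pns^2(v^\T\Sigma v')^2+Cpns^4$.

Next, $|Y|\le pn|y|$, which is at most both $pns^2|qq'|$ and $pns|q|\le c_0|q|$. So $\E[Y^2e^{|Y|}]\le Cp^2n^2s^4$ when $c_0$ is small. Since $e^Y\le1+Y+Y^2e^{|Y|}$,
\[
\log\E_0[\Lambda_v\Lambda_{v'}]\le Ts^2n(v^\T\Sigma v')^2+C\,(Ts^2)(pn^2s^2).
\]
The claim follows from $Ts^2\le c_0^2$ and $pn^2s^2\le c_0^2$.
\end{proof}

\begin{lem}\label{lem:many}
Let $c_0$ be small enough and $n$ large enough. Let $\lambda>0$, and let $\Delta$ be a statistic whose values are symmetric matrices or $\infty$. Suppose that $\Qr_v(\Delta\succeq\lambda vv^\T)\ge2/3$ for every $v$. Then, with $\Pr_0$-probability at least $1/2$, the matrix $\Delta$ has at least $n/12$ eigenvalues of size at least $\lambda/4$.
\end{lem}

\begin{proof}
We have $\E_ve^{a^\T v}\le e^{\norm{a}^2/(2n_1)}$ for every $a$. Given a matrix $U$, substitute $a=\sqrt{\theta n_1}\,U^\T g$ and integrate over a standard Gaussian $g$. This gives
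\begin{equation}\label{eq:chaos}
\E_v\exp\big(\theta n_1\norm{Uv}^2/2\big)\le\det(I-\theta UU^\T)^{-1/2}\qquad\text{if }\theta\ge0\text{ and }\theta\norm{U}^2<1 .
\end{equation}
Take $U=(\Sigma v')^\T$ and $\theta=6c_0^2$, and recall that $n\le3n_1$. By Lemma~\ref{lem:second},
\[
\E_0[(\E_v\Lambda_v)^2]\le e^{Cc_0^4}(1-6c_0^2)^{-1/2}\le1+Cc_0^2 .
\]
So the mixture $\E_v\Qr_v$ is within $Cc_0$ of $\Pr_0$ in total variation.

Let $\mathcal{A}$ be the event that $\Delta$ has fewer than $n/12$ eigenvalues of size at least $\lambda/4$. Let $\mathcal{A}_v=\mathcal{A}\cap\{\Delta\succeq\lambda vv^\T\}$. Fix an outcome in $\mathcal{A}$, and let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda/4$. Its rank is at most $n_1/4$. If $\Delta\succeq\lambda vv^\T$, then $a=(I-\Pi)v$ satisfies
\[
\lambda\norm{a}^4=\lambda(a^\T v)^2\le a^\T\Delta a\le\lambda\norm{a}^2/4,
\]
so $\norm{\Pi v}^2\ge3/4$. By \eqref{eq:chaos} with $U=\Pi$ and $\theta=1/2$, the probability of this over $v$ is at most $2^{n_1/8}e^{-3n_1/16}\le e^{-n/30}$. Hence $\E_v\Pr_0(\mathcal{A}_v)\le e^{-n/30}$. By Cauchy--Schwarz and Lemma~\ref{lem:second} with $v'=v$,
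\[
\E_v\Qr_v(\mathcal{A}_v)\le\big(\E_v\E_0\Lambda_v^2\cdot\E_v\Pr_0(\mathcal{A}_v)\big)^{1/2}\le\exp\big(\tfrac12(c_0^2n+Cc_0^4-n/30)\big).
\]
Therefore $\Pr_0(\mathcal{A})\le Cc_0+1/3+\E_v\Qr_v(\mathcal{A}_v)$, which is at most $1/2$ for $c_0$ small and $n$ large.
\end{proof}

In the next two proofs we use
\[
G_v=\sum_{j\ge0}(A^\T)^jvv^\T A^j,\qquad\lambda=s\sigma_w^2\Tr(\Pi_2\Ps)\ge\tfrac13sn\sigma_w^2\lambda_{\min}(\Ps).
\]
Note that $G_v=vv^\T+A^\T G_vA\succeq vv^\T$. Also $G_v\Pi_2=0$, because $E_2$ is invariant and orthogonal to $v$.

\subsection{Proof of Theorem~\ref{thm:pess}}

Let $\Pr_v$ be the law of \eqref{eq:alt} with $\phi=\xi_v$. The noise covariance is at most $\sigma_w^2(1+s\norm{x}^2)I$ and $s\le1/n$, so (N) holds. Condition (B) holds with
\[
\calT_v(F)=A^\T FA+s\sigma_w^2\Tr(\Pi_2F)\,vv^\T,\qquad W_v=\sigma_w^2\big(I-s(v^\T\Sigma v)\Pi_2\big).
\]
The matrix $P_v=\Ps+\lambda G_v$ has $\Tr(\Pi_2P_v)=\Tr(\Pi_2\Ps)$, so it solves $P_v=Q+\calT_v(P_v)$. Thus the system belongs to $\calC(\sigma)$, and validity gives
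\[
\Pr_v(\Pup-\Ps\succeq\lambda vv^\T)\ge3/4 .
\]
Define $\Qr_v$ with the plus sign. The trajectories under $\Pr_v$ and $\Qr_v$ can be coupled to agree unless the event in \eqref{eq:clip} occurs. Hence $\Qr_v(\Pup-\Ps\succeq\lambda vv^\T)\ge3/4-64c_0^2\ge2/3$. Lemma~\ref{lem:many} with $\Delta=\Pup-\Ps$ proves the theorem, with $c_1=c_0/12$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

Put $P_v=\Ps-\lambda G_v$. We have $\Ps-Q=A^\T\Ps A\succ0$, and $\lambda\to0$ as $T\to\infty$. So for large $T$ we have $P_v\succeq Q$ for every $v$, and also $\sigma_w^2(1+s)\le\sigma^2$.

Define a kernel as follows. Where $\xi_v(x)\le1/2$, use \eqref{eq:alt} with $\phi=-\xi_v$. At such $x$, a direct calculation gives
\begin{equation}\label{eq:poisson}
\E[x'^\T P_vx'\mid x]=x^\T(P_v-Q)x+\sigma_w^2\Tr P_v+\lambda v^\T\Sigma v .
\end{equation}
The right side is nonnegative for every $x$. Where $\xi_v(x)>1/2$, let $x'$ be the deterministic nonnegative multiple of the first basis vector for which \eqref{eq:poisson} holds.

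This kernel satisfies (N), and $P_v$ solves its Bellman equation. Any other solution $P$ satisfies that equation near $x=0$, which forces $P=\Ps-s\sigma_w^2\Tr(\Pi_2P)G_v$. Then $\Tr(\Pi_2P)=\Tr(\Pi_2\Ps)$, so $P=P_v$. Hence the kernel belongs to $\calR(\sigma)$.

By validity, $\Ps-\Plo\succeq\lambda vv^\T$ with probability at least $3/4$ under this kernel. Define $\Qr_v$ with the minus sign. Coupling through \eqref{eq:clip} as before, we may apply Lemma~\ref{lem:many} with $\Delta=\Ps-\Plo$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}

Split the trajectory into two halves of $\lfloor T/2\rfloor$ transitions, and return $\infty$ if $\lfloor T/2\rfloor<16\iota$. Run Algorithm~\ref{alg} with $k=T$ on the first half to obtain $\Plo\succeq0$. Using only the second half, compute $\varepsilon$ and $\calB'=\calB(\Plo,\varepsilon\norm{\Plo}_F)$. Return $\Pup=\theta\Plo$, where $\theta\ge1$ is the smallest number such that
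\[
\theta(\Plo-X)\succeq Q\qquad\text{for all }X\in\calB' .
\]
Return $\infty$ if there is no such number.

\paragraph{Validity.}
Condition on the first half, and apply Lemma~\ref{lem:res} with $F=\Plo$ to each $h\in\calH$. With probability at least $1-\delta/4$, the pair $(\calT(\Plo),\Tr(W\Plo))$ satisfies the constraints of $\calB'$. In that case a finite $\Pup$ satisfies $\Pup\succeq Q+\calT(\Pup)$. By monotonicity it dominates every value iterate, and hence it dominates $\Ps$.

\paragraph{Accuracy.}
On an LQR instance, take $C'$ large enough that Theorem~\ref{thm:opt}(b) applies to the first half and Lemma~\ref{lem:ident}(b) applies to the second. We need $\calE\cap\calD$ on the first half, and $\calD$ and the event above on the second. These hold together with probability at least $1-\delta$. Since $d=0$, we have $\norm{\Ps}I\preceq\chi\Ps\preceq\chi\tau Q$. So every $X\in\calB'$ satisfies
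\[
\Plo-X\succeq(1-\beta)\Ps-\calT(\Ps)-576\kappa^2\varepsilon\sqrt n\,\norm{\Ps}I\succeq(1-\zeta)Q,
\]
where $\zeta=\tau\beta+576\kappa^2\chi\tau\varepsilon\sqrt n$. This is at most $\sqrt{n\iota/T}$ times a function of $\kappa,p,\tau,\chi$. For $C'$ large we have $\zeta\le1/2$, so $\theta\le1+2\zeta$ and $\Pup\preceq(1+2\zeta)\Ps$. \qed

\section{Analysis of Policy Optimization}\label{sec:pf-control}

\subsection{Proof of Theorem~\ref{thm:control}}

Write $H=H_{k-1}$, and work on the event $(1-\beta)\Hs\preceq H\preceq\Hs$ of Theorem~\ref{thm:opt}(b). Let $K_\star$ be the greedy gain for $\Hs$. Fix $x$, and put $z=(x,K_\star x)$ and $a=(0,(\Kh-K_\star)x)$. The optimality conditions for the two gains give $a^\T\Hs z=0$ and $a^\T H(z+a)=0$. Since $0\preceq\Hs-H\preceq\beta\Hs$,
\[
(1-\beta)\,a^\T\Hs a\le a^\T Ha=a^\T(\Hs-H)z\le\beta\,(a^\T\Hs a)^{1/2}(x^\T\Ps x)^{1/2}.
\]
Thus $D=(\Kh-K_\star)^\T(\Hs)_{uu}(\Kh-K_\star)$ satisfies $0\preceq D\preceq4\beta^2\Ps$. It has rank at most $d$.

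Let $L=A+B\Kh$. Expanding $(z+a)^\T\Hs(z+a)$ in two ways gives
\begin{equation}\label{eq:closed}
Q+\Kh^\T R\Kh+L^\T\Ps L=\Ps+D .
\end{equation}
Since $Q\succeq\Ps/\tau$ and $4\beta^2\le1/(2\tau)$, we get $L^\T\Ps L\preceq(1-\frac1{2\tau})\Ps$. So $L$ is stable, and its stationary covariance $\Sigma_L=\sigma_w^2\sum_{j\ge0}L^j(L^j)^\T$ satisfies
\[
\norm{\Ps^{1/2}\Sigma_L\Ps^{1/2}}\le\sigma_w^2\norm{\Ps}\sum_{j\ge0}\Big(1-\frac1{2\tau}\Big)^j=2\tau\sigma_w^2\norm{\Ps}.
\]
Finally, take the inner product of \eqref{eq:closed} with $\Sigma_L$ and use $\Sigma_L-L\Sigma_LL^\T=\sigma_w^2I$. This gives
\[
J(\Kh)-J_\star=\Tr(D\Sigma_L)\le\Tr(\Ps^{-1/2}D\Ps^{-1/2})\cdot2\tau\sigma_w^2\norm{\Ps}\le8\,d\,\tau\sigma_w^2\norm{\Ps}\,\beta^2 ,
\]
as claimed. \qed

\end{document}
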